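# A SHORT PROOF OF THE VARIANCE RATE FOR BOX FOLDED NETS

Claude

*Autonomous unpublished manuscript*

We consider estimation of $I=\int_{[0,1]^d}f(x)\,dx$ from a scrambled net of $n$ points and their local reflections. Owen (2008) proved that one such scheme, box folding, has variance $O(n^{-3-2/d}(\log n)^{d-1})$ when $f$ is smooth enough. His proof estimates the individual wavelet coefficients of the ANOVA terms of the folded integrand.

This paper derives the full theorem from one inequality for functions of a single variable, applied to each coordinate in turn. The argument gives an explicit constant and uses derivatives of total order at most $d+1$ instead of $2d$. An example shows that the rate is exact, including its logarithmic factor.

**1. Introduction.** Scrambled nets [10] give unbiased estimates of $I=\int_{[0,1]^d}f(x)\,dx$. For smooth $f$, their variance is $O(n^{-3}(\log n)^{d-1})$ [12, 14]. Antithetic sampling within small strata, going back to Haber [6], gains accuracy in a different way, by cancelling the locally linear part of $f$.

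Owen [14] combined these methods. His box folding scheme cuts the cube into roughly $n$ nearly cubical boxes and replaces each point of the net by its $2^d$ mirror images within its box. Theorem 4 of [14] states that the variance then improves by a factor of $n^{-2/d}$. We know of no other proof of that theorem. Goda's work on antithetic nets [5] concerns global transformations of deterministic points, and Dick [2] obtains higher rates through a different construction, digit interlacing.

The proof in [14] rests on five lemmas. It passes from $f$ to its ANOVA terms, expands them by a multivariate fundamental theorem of calculus, bounds their Haar coefficients, and sums over a nonorthogonal family of wavelets. Folding is then handled through alternating sums of reflections. There are cases according to the set of coordinates in which a wavelet is finer than the fold, and a separate argument for the low order ANOVA terms.

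None of these steps is needed here. The box fold is a tensor product of univariate operators, and so is the projection onto each scale of the multiresolution. It is therefore enough to bound one projection of one fold of a function on $[0,1]$. Two uses of the Poincaré inequality do that.

Several ingredients are borrowed. The variance formula is from [11], and we index it as in [3] and [7]. Two observations come from [14]: a reflection reverses the sign of a derivative, and any scale that the net fails to balance is finer than the fold in some coordinate. Multiplying univariate bounds for differences of projections is the standard method for sparse grids [1, 15]. For nets without folding, variance bounds under weaker smoothness appear in [17], [3] and [8], and the 2026 erratum to [2] bounds whole scales by Sobolev norms using multivariate finite differences. Our contribution is the univariate estimate for folds, Lemma 2, and the reduction of the theorem to it.

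The paper is arranged as follows. Section 2 sets up notation and recalls the variance formula, with a proof so that the account is self-contained. Section 3 defines folds and proves the univariate estimate. Section 4 proves the theorem. Section 5 gives a matching lower bound, which is not needed for the theorem, and Section 6 has concluding remarks.

**2. Background and notation.** Components of $x\in[0,1]^d$ are written $x^1,\dots,x^d$. The base $b\ge2$ is a fixed integer, and $\|\cdot\|$ is the $L^2$ norm on $[0,1]$ or $[0,1]^d$. For a vector $\kappa=(k_1,\dots,k_d)$ of nonnegative integers, $|\kappa|=\sum_jk_j$. Given sample points $x_1,\dots,x_n$, we put $\hat I(F)=n^{-1}\sum_{i=1}^nF(x_i)$.

2.1. *Nets and scrambles.* A *cell of level* $k\ge0$ is an interval $[tb^{-k},(t+1)b^{-k})$ for an integer $0\le t<b^k$. An *elementary interval of shape* $\kappa$ is a product of $d$ cells with levels $k_1,\dots,k_d$. Its volume is $b^{-|\kappa|}$.

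DEFINITION 1. Let $m\ge q\ge0$ and $\lambda\ge1$ be integers, and let $n=\lambda b^m$. Points $a_1,\dots,a_n\in[0,1)^d$ form a relaxed $(\lambda,q,m,d)$-net in base $b$ if each elementary interval of volume $b^{q-m}$ holds $\lambda b^q$ of them. When $\lambda=1$ and $q=0$, they form a $(0,m,d)$-net.

Throughout, $M=m-q$. By subdivision, each elementary interval of shape $\kappa$ with $|\kappa|\le M$ holds exactly $nb^{-|\kappa|}$ points of the net.

The sample points $x_i$ are obtained by scrambling the $a_i$. As in the variance analysis of [14], the scramble may be nested uniform [10], random linear [9] or $I$-binomial [16]. We use only the following standard properties, which all three share (see [9, 13]):

- The $d$ components are scrambled independently, and the image of any $a\in[0,1)$ is uniform on $[0,1)$.
- Suppose that $a,a'\in[0,1)$ have exactly $s<\infty$ leading base $b$ digits in common. Given the image $x$ of $a$, the image of $a'$ is uniform on the set of points having exactly $s$ leading digits in common with $x$. Equal points have equal images.

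2.2. *Multiresolution and variance.* For $g\in L^2[0,1]$, let $P_kg$ be the step function obtained by averaging $g$ over each cell of level $k$. Define
$$\Delta_0=P_0,\qquad \Delta_k=P_k-P_{k-1}\quad(k\ge1),\qquad \Delta_\kappa=\Delta_{k_1}\otimes\cdots\otimes\Delta_{k_d},$$
where the $j$th factor of a tensor product acts on $x^j$. The $P_k$ are orthogonal projections increasing to the identity. Hence the $\Delta_\kappa$ are mutually orthogonal projections that sum to the identity on $L^2[0,1]^d$.

Write $a\sim_ka'$ when $a$ and $a'$ lie in the same cell of level $k$. Put $\chi_0=1$ and
$$\chi_k(a,a')=\frac{b\,1_{a\sim_ka'}-1_{a\sim_{k-1}a'}}{b-1},\qquad k\ge1.$$
The *gain coefficients* of the net are
$$\Gamma_\kappa=\frac1n\sum_{i=1}^n\sum_{i'=1}^n\prod_{j=1}^d\chi_{k_j}(a_i^j,a_{i'}^j),\qquad\kappa\ne0.\tag{1}$$
They are the coefficients $\Gamma_{u,\kappa}$ of [14], where $u=\{j\mid k_j>0\}$ and each positive level is lowered by one.

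LEMMA 1 (Owen [11]). *For a scrambled relaxed $(\lambda,q,m,d)$-net and any $F\in L^2[0,1]^d$,*
$$V(\hat I(F))=\frac1n\sum_{|\kappa|>M}\Gamma_\kappa\|\Delta_\kappa F\|^2.\tag{2}$$

PROOF. Let $a,a'\in[0,1)$ share exactly $s$ leading digits and have images $x,x'$. Then $E(g(x')\mid x)=Tg(x)$, where $T=(bP_s-P_{s+1})/(b-1)$, or $T$ is the identity if $a=a'$. Since $P_s\Delta_k=1_{k\le s}\Delta_k$, we have $T\Delta_k=\chi_k(a,a')\Delta_k$. Independence of the components now gives
$$E(F(x_i)F(x_{i'}))=\sum_\kappa\|\Delta_\kappa F\|^2\prod_{j=1}^d\chi_{k_j}(a_i^j,a_{i'}^j).$$
Average over $i$ and $i'$, and subtract the term $\kappa=0$, which is the squared mean of $\hat I(F)$. This gives (2) with the sum taken over all $\kappa\neq0$.

Finally, let $0<|\kappa|\le M$. The function $y\mapsto\prod_j\chi_{k_j}(a_i^j,y^j)$ has integral zero and is constant on elementary intervals of shape $\kappa$. Its sum over the net is therefore zero, and so $\Gamma_\kappa=0$. □

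2.3. *Smoothness.* For $\alpha\in\{0,1,2\}^d$, let $\partial^\alpha f$ be the derivative of $f$ taken $\alpha_j$ times with respect to each $x^j$. In [14], $f$ is called *doubly smooth* if all of these derivatives are continuous on $[0,1]^d$. We need only some of them.

DEFINITION 2. Let $\mathcal A$ be the set of $\alpha\in\{0,1,2\}^d$ with at most one entry equal to $2$. The function $f$ is $\mathcal A$-smooth if $\partial^\alpha f$ exists and is continuous on $[0,1]^d$ for every $\alpha\in\mathcal A$. For such $f$, put $K(f)=\max_{\alpha\in\mathcal A}\|\partial^\alpha f\|$.

**3. Reflections and folds.** For an integer $r\ge0$, let $c_r(t)$ be the center of the level $r$ cell containing $t$. Define the reflection $\mathcal R_r$ and the fold $S_r$ by
$$\mathcal R_r(t)=2c_r(t)-t,\qquad S_rg=\tfrac12(g+g\circ\mathcal R_r).$$
Apart from endpoints, which form a null set and can be ignored, $\mathcal R_r$ maps each cell of level $r$ onto itself and preserves Lebesgue measure.

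DEFINITION 3. For a vector $\rho=(r_1,\dots,r_d)$ of nonnegative integers, the box fold of $f$ by $\rho$ and the box folded estimate are
$$\widetilde f=(S_{r_1}\otimes\cdots\otimes S_{r_d})f\qquad\text{and}\qquad\widetilde I=\hat I(\widetilde f).$$

Expanding the product shows that $\widetilde f(x)$ averages $f$ over the $2^d$ points obtained by reflecting a subset of the components of $x$. Thus $\widetilde I$ is the estimate in Definition 11 of [14]. It is unbiased, because reflections preserve measure.

Our only analytic tool is the Poincaré inequality. If $h$ has a bounded continuous derivative inside each cell of level $k$, then
$$\|h-P_kh\|\le b^{-k}\|h'\|.\tag{3}$$
Indeed, on such a cell $J$ we have $|h-P_kh|^2\le(\int_J|h'|)^2\le b^{-k}\int_J|h'|^2$. Integrating over $J$ and summing over cells gives (3). Because $\Delta_kh=P_k(h-P_{k-1}h)$, it follows that
$$\|\Delta_kh\|\le b^{1-k}\|h'\|\tag{4}$$
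when $k\ge1$ and $h$ has a bounded continuous derivative inside each cell of level $k-1$.

The next lemma says that a fold leaves the bound (4) intact at every level, and gains a factor $b^{-r}$ at levels finer than $r$.

LEMMA 2. *Let $r\ge0$. Each of the following holds when the function inside the norm on its right side is continuous on $[0,1]$:*
$$\begin{aligned}
\text{(a)}\quad&\|\Delta_0S_rg\|\le\|g\|,\\
\text{(b)}\quad&\|\Delta_kS_rg\|\le b^{1-k}\|g'\|&&\text{for }k\ge1,\\
\text{(c)}\quad&\|\Delta_kS_rg\|\le b^{1-k-r}\|g''\|&&\text{for }k>r.
\end{aligned}$$

PROOF. Folding does not change averages over cells of level $r$, or over coarser cells. Hence
$$\Delta_kS_r=\Delta_k\qquad\text{for }k\le r.\tag{5}$$
This gives (a), and by (4) it gives (b) for $k\le r$.

Now let $k>r$ and $h=S_rg$. Each cell of level $k-1$ lies within a cell of level $r$, and inside that cell
$$h'=\tfrac12(g'-g'\circ\mathcal R_r).$$
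So (4) applies to $h$, and the displayed formula shows that $\|h'\|\le\|g'\|$. This completes (b). The formula is unchanged when $g'$ is replaced by $g'-P_rg'$, because $P_rg'$ is constant on cells of level $r$. Therefore $\|h'\|\le\|g'-P_rg'\|\le b^{-r}\|g''\|$ by (3), and (4) gives (c). □

**4. Variance of box folded nets.** The following result contains Theorem 4 of [14], since every doubly smooth function is $\mathcal A$-smooth.

THEOREM 1. *Let $x_1,\dots,x_n$ be a scrambled relaxed $(\lambda,q,m,d)$-net in base $b$ whose gain coefficients are at most $G<\infty$, and put $M=m-q$. Let $f$ be $\mathcal A$-smooth, and fold it by $\rho=(r_1,\dots,r_d)$, where*
$$r_j=\begin{cases}\lfloor M/d\rfloor+1,&j\le M-d\lfloor M/d\rfloor,\\ \lfloor M/d\rfloor,&\text{otherwise.}\end{cases}$$
*Then*
$$V(\widetilde I)\le GK(f)^2\Bigl(\frac{b^4}{b^2-1}\Bigr)^d\binom{M+d}{d-1}\frac{(\lambda b^q)^{2+2/d}}{n^{3+2/d}}.\tag{6}$$
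*In particular, if $n=\lambda b^m\to\infty$ with $\lambda$, $q$ and $G$ fixed, or merely bounded, then*
$$V(\widetilde I)=O\Bigl(\frac{(\log n)^{d-1}}{n^{3+2/d}}\Bigr).$$

PROOF. Fix $\kappa$ with $|\kappa|>M$. Since $|\rho|=M$, there is an index $\ell$ with $k_\ell>r_\ell$. Let $A_j$ be the operator $\Delta_{k_j}S_{r_j}$ acting on $x^j$, so that $\Delta_\kappa\widetilde f=A_1\cdots A_df$. Put
$$\alpha_\ell=2,\quad C_\ell=b^{1-k_\ell-r_\ell},\qquad\text{and}\qquad\alpha_j=\min(k_j,1),\quad C_j=b^{1-k_j}\quad\text{for }j\ne\ell.$$
Then $\alpha\in\mathcal A$. By Lemma 2, $\|\Delta_{k_j}S_{r_j}g\|\le C_j\|g^{(\alpha_j)}\|$ for each $j$ and all $g\in C^{\alpha_j}[0,1]$.

Each $A_j$ is integration in $x^j$ against a bounded kernel, so it commutes with differentiation in the other variables. Apply the univariate bound along each line parallel to the first axis, square it, and integrate over the remaining variables. The result is
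$$\|A_1A_2\cdots A_df\|\le C_1\|A_2\cdots A_d\,\partial_1^{\alpha_1}f\|,$$
where $\partial_1=\partial/\partial x^1$. Repeating this step for $x^2,\dots,x^d$, and using $r_\ell\ge M/d-1$, we get
$$\|\Delta_\kappa\widetilde f\|\le C_1\cdots C_d\|\partial^\alpha f\|\le K(f)\,b^{d+1-M/d}\,b^{-|\kappa|}.\tag{7}$$

Every $\kappa$ with $|\kappa|>M$ is a sum $\kappa'+\kappa''$ of nonnegative integer vectors with $|\kappa'|=M+1$. There are $\binom{M+d}{d-1}$ choices for $\kappa'$, and $\sum_{\kappa''}b^{-2|\kappa''|}=(1-b^{-2})^{-d}$. Hence
$$\sum_{|\kappa|>M}b^{-2|\kappa|}\le\binom{M+d}{d-1}b^{-2M-2}(1-b^{-2})^{-d}.\tag{8}$$
Take $F=\widetilde f$ in (2), and substitute $\Gamma_\kappa\le G$, (7) and (8). Since $b^{-M}=\lambda b^q/n$, this gives (6). The rate follows because $M\le\log_bn$. □

**5. An example attaining the rate.** The bound of Theorem 1 is already reached by a polynomial. We use $(0,m,d)$-nets, which exist for all $m$ when $b\ge d$ is prime [4] and have gain coefficients at most $e$ [11].

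PROPOSITION 1. *Let $f(x)=(x^1)^2\prod_{j=2}^dx^j$. For a scrambled $(0,m,d)$-net with $m\ge d$, folded as in Theorem 1,*
$$V(\widetilde I)\ge C\,n^{-3-2/d}(\log n)^{d-1},$$
*where $C>0$ depends only on $b$ and $d$.*

PROOF. Let $g_1(t)=t$ and $g_2(t)=t^2$. From $\|g_1-P_kg_1\|^2=b^{-2k}/12$ and (5),
$$\|\Delta_kS_rg_1\|^2=(b^2-1)b^{-2k}/12,\qquad1\le k\le r.\tag{9}$$
Next, $S_rg_2(t)=c^2+(t-c)^2$ on a level $r$ cell with center $c$. On a subcell of width $w=b^{-L}$ and center $c+y$, this function has variance $y^2w^2/3+w^4/180$. The mean of $y^2$ over the subcells is $(b^{-2r}-w^2)/12$. So for $L\ge r$,
$$\sum_{k>L}\|\Delta_kS_rg_2\|^2=\frac{w^2(b^{-2r}-w^2)}{36}+\frac{w^4}{180}\ge\frac{b^{-2r-2L}}{180}.\tag{10}$$

An elementary interval of volume at most $b^{-m}$ holds at most one point of the net. Thus, when $\sum_j\max(k_j-1,0)\ge m$, only the terms with $i=i'$ contribute to (1), and $\Gamma_\kappa=1$. All terms of (2) are nonnegative, as one sees by taking $F$ in the range of a single $\Delta_\kappa$.

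Keep only the terms with $1\le k_j\le r_j$ for $j\ge2$ and $k_1>L$, where $L=m+d-\sum_{j\ge2}k_j\ge r_1$. These have $\Gamma_\kappa=1$. Because $f$ is a product, (9) and (10) give
$$V(\widetilde I)\ge\frac{b^{-2(m+d+r_1)}}{180\,n}\Bigl(\frac{b^2-1}{12}\Bigr)^{d-1}\prod_{j=2}^dr_j.$$
The result follows from $n=b^m$ and $m/(2d)\le r_j\le m/d+1$. □

REMARK 1. For $f(x)=(x^1)^2$, the same calculation with $L=m$ gives $V(\widetilde I)\ge b^{-2r_1}n^{-3}/180$, which has order $n^{-3-2/d}$. The last paragraph of the proof of Theorem 4 in [14] assigns the rate $O((\log n)^{|v|-1}n^{-3-2/|v|})$ to an ANOVA term involving $|v|<d$ variables, and that would be $O(n^{-5})$ here. This intermediate claim is too strong for $d\ge2$, because the folds stay at levels near $M/d$ however few variables a term involves. The theorem itself is unaffected. In our proof, low order terms are just the scales with some $k_j=0$, and (7) covers them.

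**6. Discussion.** The exponent of $n$ can be read off from the proof. Sampling contributes $n^{-1}$, the first scales that the net leaves unbalanced contribute $n^{-2}$, and the fold contributes $n^{-2/d}$. The logarithmic factor counts those scales. At any one scale the proof takes its gain from a single coordinate, which is why only one variable at a time has to be differentiated twice. If the folds are omitted and (4) is used in place of Lemma 2, the same argument gives the rate $O(n^{-3}(\log n)^{d-1})$ for ordinary scrambled nets, which is Theorem 3 of [14].

The randomization enters the proof of Theorem 1 only through the inequality
$$V(\hat I(F))\le\frac Gn\sum_{|\kappa|>M}\|\Delta_\kappa F\|^2,$$
so the theorem holds for any other randomized net that satisfies it. We make no claim about affine striped matrix scrambling [13]. That method performed best in the experiments of [14], but it does not obey (2), and the theorem in [14] does not cover it either.
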